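# Theory of discounting in collective learning: Bellman optimality and return probabilities at weak selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what a population learns when agents copy each other's policies and copying is not slow compared with the physical dynamics. The agents are finite-state Markov systems without physical interactions. They use the hyperbolic-tangent teaching rule of Jung *et al.* with a small but nonzero sharpness (weak selection). Because policies are copied and physical states are not, the population discounts the future. For the homogeneous kinetic equation we prove, with no closure or time scale separation, that the effective reward is a discounted value function up to an explicit error. The discount rate is the teaching rate. With all-to-all communication and rare mutations, a finite population solves the corresponding Bellman equation approximately. Its size and learning time are polynomial in the size and rates of the task, the inverse accuracy and an inverse exploration probability.

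On any fixed connected network with symmetric rates, we derive the exact small-mutation limit of the agent-based model. Up to an explicit error, its drift is a policy gradient whose discount function is the return probability of a random walk on the network. A large planar lattice therefore discounts hyperbolically. With an exponential discount, the gradient flow reaches the optimal value in every irreducible two-action task. With any other discount of this family, there is an eight-state task on which almost no trajectory converges.

## I. Introduction

Robot swarms can learn without a supervisor: neighbors compare rewards, and the less successful robot tends to adopt the policy of the other [1–3]. A kinetic theory of this process was introduced in Ref. [4] and developed in Refs. [5,6]. Its central object is an effective reward, which drives a replicator equation for the policy distribution. In Ref. [5] this reward is evaluated with a linearized teaching rule and with moment closures, and the physical state is treated as equilibrated to the current policy. That work leaves open what is learned when teaching and physical time scales overlap, and when neighbors are correlated. It suggests that learning might then fail to converge.

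In this paper we answer these questions at weak selection. The mechanism is simple. A policy that prepares a future reward benefits only if it still occupies the same body when the reward arrives. In a well-mixed population, this has a probability that decays exponentially with the delay. On a network, a policy can leave a body and come back.

We turn this observation into four theorems about finite-state agents without physical interactions:

1. The kinetic equation ranks policies by their discounted value (Theorem 1).
2. A finite all-to-all population with rare mutations finds a near-optimal policy with polynomial resources, provided all states are explored (Theorem 2).
3. On a fixed network, for small mutations, the discount function is a return probability (Theorem 3).
4. For two-action tasks, the resulting flow is guaranteed to approach its rest points exactly when this function is exponential (Theorem 4).

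Several ingredients have precedents. Imitation is known to solve bandit problems, in which actions have no delayed effect [7,8]. Population algorithms for sequential problems usually receive the discounted return of a whole episode as their fitness [9]. Here no agent knows a discount rate or estimates a value. The idea that replacement creates time preference is familiar in evolutionary economics [10,11], as is the link between reproductive value and dynamic programming in biology [12].

The closest works to Theorem 3 are those of Lehmann [13] and of Mullon, Peña and Lehmann [14]. They compute selection gradients in translation-invariant populations, with delayed effects weighted by a space-time relatedness built from random walks. This anticipates the form of our leading term on lattices. The use of meeting times on arbitrary graphs comes from Allen *et al.* [15], and diffusion limits for the trait of a finite population appear in Ref. [16]. Theorem 3 treats arbitrary weighted networks of agents with Markov states. It proves the limit from the agent-based model, and its error bound remains useful when selection dominates demographic noise.

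Section II defines the model. Sections III, IV and V treat the kinetic equation, finite populations and networks, in that order. Section VI applies the results to convergence, and Sec. VII discusses their scope. The Appendix proves the small-mutation limit.

## II. Agent-based model and discounted values

### A. Physical dynamics and teaching

Each agent $i=1,\dots,N$ has a state $s_i$ in a finite set $S$ and a policy $P_i$. Under policy $p$, the state is a continuous-time Markov chain with generator $L_p$, which acts on functions. The reward is $R_i=R(s_i)$, with $0\le R\le1$. A finite memory that stays with the agent can be included in the state. We write $\langle\nu,F\rangle$ for the average of $F$ under $\nu$.

Agent $i$ teaches agent $j$ at rate

$$k_{ij}=c_{ij}(1+\theta_{ij}),\qquad \theta_{ij}=\tanh[\alpha(R_i-R_j)],\tag{1}$$

where $c_{ij}=c_{ji}\ge0$, $c_{ii}=0$ and $\sum_jc_{ij}\le\gamma$. Teaching replaces $P_j$ by $P_i$ and leaves $s_j$ unchanged. We will often use $|\theta_{ij}|\le\alpha$ and $|\theta_{ij}-\alpha(R_i-R_j)|\le\alpha^3/3$.

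This is the rule of Ref. [5] without memory exchange. A version with memory exchange is included in Sec. III. In the notation of that paper, $\alpha=\alpha_T$ and $\gamma=\lambda_T\rho A_c$, so the effective teaching rate $\tilde\lambda_T\rho$ equals $2\alpha\gamma$.

### B. Policies and mutations

We use two kinds of policies.

- A *table* assigns to each state $s$ an action $p(s)$ from a finite set $\mathcal A$. Row $s$ of $L_p$ depends only on $p(s)$. This describes a general finite Markov decision process with state rewards.
- A *continuous policy* is a vector $p\in\mathbb R^m$, read modulo $2\pi$. The rates are smooth and periodic in $p$, and every $L_p$ is irreducible. Mutations are diffusive, with generator $D\Delta_p$.

The stationary law of an irreducible $L_p$ is denoted by $\pi_p$.

### C. Discounted values

The matrix $\Pi_p=\gamma(\gamma-L_p)^{-1}$ is stochastic. The discounted value of $p$ is

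$$V_p=\Pi_pR=\int_0^\infty\gamma e^{-\gamma t}e^{tL_p}R\,dt\in[0,1].$$

It satisfies

$$L_pV_p=\gamma(V_p-R),\qquad V_q-V_p=\gamma^{-1}\Pi_q(L_q-L_p)V_p.\tag{2}$$

For tables we use a standard fact [17]. The Bellman equation

$$\max_pL_pV^*=\gamma(V^*-R),\tag{3}$$

with the maximum taken state by state, has a unique solution. Moreover $V^*\ge V_p$ for every table $p$, and $V^*=V_{p^*}$ for some table $p^*$, called optimal.

## III. Kinetic theory without time scale separation

### A. Evolution equation

We treat two variants together.

In the first, an agent is described by $z=s$ and compares the quantity $r=R(s)$. We set $\beta=\alpha$.

In the second, $z=(s,M)$ includes a memory $M\in[0,1]$ obeying $\dot M=\lambda(R(s)-M)$. Agents compare $r=M$, and the student copies $M$ along with the policy. This is the model of Ref. [5] with memory exchange and a linear reward. We include the memory drift in $L_p$ and set $\beta=\alpha(1+\gamma/\lambda)$.

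Let $f_t$ be the probability distribution of $(z,p)$, with marginals $\nu_t$ and $\phi_t$. In weak form, the homogeneous kinetic equation is

$$\frac{d}{dt}\langle f_t,h\rangle=\langle f_t,\,L_ph+\mathcal T_th+D\Delta_ph\rangle,\qquad \mathcal T_th=\gamma\int\nu_t(dz')\,\big[(1+\theta)h'-(1-\theta)h\big].\tag{4}$$

Here $\theta=\tanh[\alpha(r-r')]$, and $h'$ is $h$ evaluated on the student after teaching. Thus $h'=h(s',p)$ in the first variant and $h'=h(s',M,p)$ in the second.

### B. Determination of the effective reward

Define $\overline R(p,t)=\langle\nu_t,V_p\rangle$ and $\bar r_t=\langle\nu_t,r\rangle$.

**Theorem 1.** *Let $f_t$ solve Eq. (4), with any $\gamma>0$ and with $0<\beta\le1/4$.*

*(a) If $D=0$, then for all $t\ge0$,*

$$\phi_t(dp)=\phi_0(dp)\exp\Big\{2\alpha\gamma\int_0^t\big[\overline R(p,u)-\bar r_u\big]du+\mathcal E_t(p)\Big\},\qquad|\mathcal E_t(p)|\le3\beta+6\alpha\beta\gamma t.$$

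*(b) Suppose that policies are tables, $D=0$ and $\phi_0(p^*)>0$. The tables with $\min_s(V^*-V_p)(s)\ge\epsilon$ have total weight at most*

$$e^{6\beta}\,\phi_0(p^*)^{-1}\,e^{-2\alpha\gamma(\epsilon-6\beta)t}.$$

*If every $L_p$ is irreducible and $\beta$ is below a positive threshold depending on the task and on $\gamma$, the weight of all non-optimal tables decays exponentially.*

*(c) For continuous policies, $D>0$ and any $q$ in the support of $\phi_0$,*

$$\limsup_{t\to\infty}\frac1t\int_0^tdu\int\phi_u(dp)\big[\overline R(q,u)-\overline R(p,u)\big]\le5\beta+C\Big(\frac{D}{\alpha\gamma}\Big)^{1/3}.$$

*The constant $C$ depends only on $m$ and on the first two derivatives of $p\mapsto V_p$.*

*Proof.* Take $h=1+\alpha(2V_p-1)$, and in the second variant add $\alpha(\gamma/\lambda)(2M-1)$. Then $|h-1|\le\beta$. By Eq. (2), in both variants,

$$L_ph=2\alpha\gamma(V_p-r),\qquad\gamma\int\nu_t(dz')(h'-h)=2\alpha\gamma(\overline R-V_p).$$

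The rest of $\mathcal T_th$ is $\gamma\int\nu_t(dz')\,\theta\,(h+h')$. It differs from $2\alpha\gamma(r-\bar r_t)$ by at most $\gamma(2\alpha\beta+2\alpha^3/3)$. The dependence on $z$ cancels in the sum, so

$$\big|(L_p+\mathcal T_t)h-2\alpha\gamma(\overline R-\bar r_t)\big|\le\tfrac52\alpha\beta\gamma.\tag{5}$$

Since $h\ge3/4$, it follows that

$$\big|(L_p+\mathcal T_t)h-2\alpha\gamma(\overline R-\bar r_t)\,h\big|\le\tfrac92\alpha\beta\gamma\le6\alpha\beta\gamma\,h.\tag{6}$$

(a) Test Eq. (4) with $h\exp\{-2\alpha\gamma\int_0^t(\overline R-\bar r_u)du\}$, restricted to an arbitrary set of policies. By Eq. (6), the logarithm of its average changes at rate at most $6\alpha\beta\gamma$. Removing the factor $h$ at times $0$ and $t$ costs at most $\ln\frac{1+\beta}{1-\beta}\le3\beta$.

(b) Divide the formula in (a) for $p$ by the same formula for $p^*$, and sum over $p$. For the last claim, Eq. (2) gives $V^*-V_p=\gamma^{-1}\Pi_p(L_{p^*}-L_p)V^*$. The vector $(L_{p^*}-L_p)V^*$ is nonnegative by Eq. (3), and $\Pi_p$ has positive entries. Each of the finitely many non-optimal tables is therefore strictly worse in every state.

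(c) Put $\ell=(D/\alpha\gamma)^{1/3}$. We may assume $\ell\le1$. Let $\xi=(1-|p-q|^2/\ell^2)_+$. Direct differentiation gives

$$\Delta_p(\xi^3h)\ge\ell^{-2}h\,(24\xi-C\xi^2)\ge-C'\ell^{-2}\xi^3h.$$

On the support of $\xi$ we have $V_p\ge V_q-C\ell$. Hence Eq. (6) yields

$$\frac d{dt}\ln\langle f_t,\xi^3h\rangle\ge2\alpha\gamma\big[\overline R(q,t)-\bar r_t-3\beta-C''\ell\big].$$

The logarithm is finite initially and bounded above. So the time average of $\overline R(q,t)-\bar r_t$ is asymptotically at most $3\beta+C''\ell$.

Now test with $h$ itself and use Eq. (5). The time average of $\bar r_t-\int\phi_t(dp)\overline R(p,t)$ is asymptotically at most $\frac54\beta+C\ell^3$. Adding the two bounds proves (c). ∎

The effective reward depends on the population through $\nu_t$. Convergence holds nevertheless, because an optimal table is best from every starting state at once.

### C. Comparison with the stationary reward

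The discount rate is the bare rate $\gamma$, not the effective rate $2\alpha\gamma$. Slow learning therefore does not imply time scale separation.

For example, take three states with rewards $\frac12,0,1$. They are visited cyclically, with exit rates $a,2,1$, and the action is $a\in\{1,2\}$. Relative to the baseline $\frac12$, an excursion through the last two states has discounted reward

$$\frac{1-\gamma}{2(\gamma+1)(\gamma+2)}.$$

The stationary reward, which corresponds to $\gamma\to0$, favors $a=2$. For $\gamma>1$ and every sufficiently small $\alpha$, Theorem 1(b) shows that a mixed population converges to $a=1$.

This loss is at most linear in $\gamma$. For an irreducible task and any table $q$, let $U$ solve $L_qU=\langle\pi_q,R\rangle-R$. Then $V_q=\langle\pi_q,R\rangle+\gamma(U-\Pi_qU)$, and so

$$\langle\pi_{p^*},R\rangle=\langle\pi_{p^*},V^*\rangle\ge\langle\pi_q,R\rangle-\gamma(\max U-\min U).\tag{7}$$

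## IV. Finite populations: learning in polynomial time

### A. Setting and result

Theorem 1(b) needs the optimal table to be present initially, and there are $|\mathcal A|^{|S|}$ tables. We now show that a population of polynomial size can discover a good table.

Take $c_{ij}=\gamma/N$ for $i\ne j$. At rate $\mu$, each agent draws a pair $(s,a)$ uniformly and writes action $a$ in entry $s$ of its table. Let $\Lambda$ bound the exit rates of all states. Assume that the exploration probability

$$\kappa=\min_{p,s,s'}\Pi_p(s,s')$$

is positive. Call $p$ *$\epsilon$-optimal* if $V_p\ge V^*-\epsilon$ in every state.

**Theorem 2.** *Let $N\ge\Lambda/\gamma$, $\alpha=1/(10\sqrt N)$, $\mu=\gamma N^{-5}$ and $0<\epsilon\le1$. Start from arbitrary states and any common table. Consider the fraction of the time interval $[0,N^5/\gamma]$ during which the agents do not all share one $\epsilon$-optimal table. Its expectation is at most*

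$$\frac{400\,|S|\,|\mathcal A|}{\kappa^2\epsilon^2\sqrt N}.$$

The bound is trivial unless $\kappa\epsilon\sqrt N\ge10$, which we now assume. Then $1/N\le\alpha\le1/100$ and $\kappa\epsilon\ge10\alpha$.

### B. Competition between two tables

Switch off mutations, and suppose that only tables $p$ and $q$ are present. Let $\eta_i$ be the indicator that agent $i$ holds $q$. Put $n=\sum_i\eta_i$, $x=n/N$ and $Z=Nx(1-x)$. Define the corrected count

$$X=n+Y,\qquad Y=\frac{2\alpha}N\sum_{i\ne j}\eta_i(1-\eta_j)\big[V_q(s_i)-V_p(s_j)\big].$$

Since $|Y|\le2\alpha Z$, we have $0\le X\le N$, and $X=n$ at consensus. The drift $\mathcal GX$ has three contributions.

First, teaching changes $n$ at mean rate $\frac{2\gamma}N\sum\eta_i(1-\eta_j)\theta_{ij}$. By Eq. (2), physical jumps change $Y$ at mean rate $\gamma Y-\frac{2\alpha\gamma}N\sum\eta_i(1-\eta_j)(R_i-R_j)$. These add up to $\gamma Y$, with an error of at most $\frac23\alpha^3\gamma Z$.

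Second, the unbiased rates $c_{ij}$ change $\eta_i(1-\eta_j)$ at mean rate $\gamma[(x-\eta_i)(1-\eta_j)+\eta_i(\eta_j-x)]$. Their effect on $Y$, added to the term $\gamma Y$ just found, is

$$\frac{2\alpha\gamma}N\sum_{i\ne j}\big[x(1-x)+(\eta_i-x)(\eta_j-x)\big]\big[V_q(s_i)-V_p(s_j)\big].$$

Including the terms $i=j$ changes this by at most $4\alpha\gamma Z/N$. The product $(\eta_i-x)(\eta_j-x)$ then contributes zero.

Third, the biases $c_{ij}\theta_{ij}$ on discordant pairs have total absolute value at most $2\alpha\gamma Z$. Each teaching event changes $Y$ by at most $2\alpha$.

Altogether,

$$\Big|\mathcal GX-2\alpha\gamma Z\,\frac1N\sum_i(V_q-V_p)(s_i)\Big|\le10\alpha^2\gamma Z=\frac{\gamma Z}{10N}.\tag{8}$$

Let $\Gamma$ be the sum of the squared jumps of $X$, weighted by their rates. Teaching produces jumps of size between $1-2\alpha$ and $1+2\alpha$, at total rate $2\gamma Z$. A physical jump has size at most $2\alpha(1-x)$ for a holder of $q$, and at most $2\alpha x$ for a holder of $p$. Physical jumps thus contribute at most $4\alpha^2\Lambda Z$, and

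$$\gamma Z\le\Gamma\le3\gamma Z.\tag{9}$$

Equations (8) and (9) give three bounds, valid for any initial states.

(i) *If $V_q\ge V_p$ or $V_q\le V_p$, the mean time to consensus is at most $3N^2/\gamma$.* In the first case $\mathcal G(X^2)=2X\mathcal GX+\Gamma\ge\frac45\gamma Z\ge\frac25\gamma$ before consensus. The second case follows by exchanging $p$ and $q$.

(ii) *If $V_q\le V_p$, a single copy of $q$ takes over with probability at most $3/N$.* Indeed, $X-X^2/(2N)$ is a supermartingale. It starts below $1+2\alpha$ and equals $N/2$ on takeover.

(iii) *If $V_q-V_p\ge\delta\ge10\alpha$, a single copy takes over with probability at least $\alpha\delta/4$.* Here $\mathcal GX\ge\alpha\gamma\delta Z$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, the process $e^{-\alpha\delta X/3}$ is a supermartingale. The probability of loss is therefore at most $e^{-\alpha\delta(1-2\alpha)/3}$.

### C. Succession of mutations

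*Proof of Theorem 2.* If $q$ differs from $p$ only at state $s$, then $(L_q-L_p)V_p$ is supported at $s$. By Eq. (2), $V_q-V_p$ has a constant sign, so (i) applies.

If $p$ is not $\epsilon$-optimal, Eq. (2) with $q=p^*$ shows that some entry of $(L_{p^*}-L_p)V_p$ exceeds $\gamma\epsilon$. Writing the action of $p^*$ in that entry gives a mutant $q$ with $V_q-V_p\ge\kappa\epsilon$.

Fix a state $s_0$. For any configuration, let $\Psi\in[0,1]$ be the expected value of $V_p(s_0)$, where $p$ is the table that would take over if mutations stopped. Only mutations contribute to the drift of $\Psi$. By (ii) and (iii), this drift is at least:

- $N\mu(g-3/N)$ at consensus on a table that is not $\epsilon$-optimal, where $g=\alpha\kappa^2\epsilon^2/(4|S||\mathcal A|)$;
- $-3\mu$ at any other consensus;
- $-N\mu$ away from consensus.

Let $v$ and $u$ be the expected fractions of $[0,1/\mu]$ spent in the first and third situations. Integrating the drift gives $1\ge N(gv-3/N-u)$.

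It remains to bound $u$. Let $\sigma$ be the first time a mutation occurs away from consensus. The interval contains $N$ mutations on average. By (i), the mean time spent away from consensus before $\min(\sigma,1/\mu)$ is at most $3N^3/\gamma$. Hence

$$\Pr(\sigma\le1/\mu)\le N\mu\cdot3N^3/\gamma=3/N,\qquad u\le3/N+3/N^2\le4/N.$$

Therefore $u+v\le4/N+8/(Ng)$, which is below the stated bound. ∎

## V. Learning on a communication network

### A. The discount function

We now keep all correlations between agents. The network $c_{ij}$ is fixed and connected, with $N\ge2$. Its Laplacian is $(Au)_i=\sum_jc_{ij}(u_i-u_j)$.

Let $\tau^0_{ij}$ be the mean meeting time of two independent random walks with rates $c$, started at $i$ and $j$. Put

$$\tau_*=\max_{i,j}\tau^0_{ij},\qquad w_i=\frac1{N^2}\Big(1+2\sum_jc_{ij}\tau_{ij}^0\Big).$$

First-step analysis off the diagonal, and the definition of $w$ on it, give

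$$A\tau^0+\tau^0A=\mathbf 1\mathbf 1^{\top}-N^2\operatorname{diag}(w).\tag{10}$$

Summing all entries shows that $\sum_iw_i=1$. We define the *discount function* of the network as

$$\omega(t)=\frac{N\sum_iw_i\,(e^{-tA})_{ii}-1}{N-1}.\tag{11}$$

This is the mean probability that a walk is at its starting point at time $t$, rescaled to decrease from 1 to 0. By the spectral theorem, it is a convex combination of the functions $e^{-\gamma_kt}$, where the $\gamma_k$ are the nonzero eigenvalues of $A$. All weights are positive, because all $w_i$ are. Thus $\omega$ is a single exponential exactly when the $\gamma_k$ coincide, that is, when all $c_{ij}$ with $i\ne j$ are equal.

The associated policy gradient is

$$g_\omega(p)=\int_0^\infty\omega(t)\,\big\langle\pi_p,(\nabla L_p)\,e^{tL_p}R\big\rangle\,dt.\tag{12}$$

The average in the integrand is the response of the reward, after a delay $t$, to a brief change of policy. It decays exponentially in $t$. For $\omega\equiv1$, differentiating $\pi_pL_p=0$ shows that $g_\omega$ is the gradient of the stationary reward. For exponential $\omega$, it is the continuous-time form of the discounted gradient of Baxter and Bartlett [18].

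**Theorem 3.** *Consider continuous policies, initially the same for all agents.*

*(a) Fix any $\alpha\ge0$. As $D\to0$, the processes $P_i(t/D)$ converge jointly in law, uniformly on bounded time intervals, to one common diffusion*

$$dp=b(p)\,dt+\sqrt2\,dW.$$

*The drift $b$ is smooth and is given by Eq. (15) below.*

*(b) If $\alpha^2\gamma\tau_*\le1/32$, then for all $p$ and in each component,*

$$\big|b(p)-2\alpha(N-1)\,g_\omega(p)\big|\le26K\alpha^2\gamma\tau_*\sqrt N.$$

*The constant $K$ depends only on the family $L_p$, and not on $N$, $\alpha$ or the network.*

### B. The exact drift

In the *process frozen at $p$*, every state evolves under $L_p$, whatever policy the agent carries. The states $\mathbf s=(s_1,\dots,s_N)$ then have generator $\mathbf L=\sum_jL_p^{(j)}$, where $L_p^{(j)}$ acts on $s_j$. We write $E$ for the average under the stationary law $\pi_p^{\otimes N}$, and $\mathbf L^*$ for the adjoint with respect to it.

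Teaching changes a vector $y$ of copied labels at mean rate $(Qy)_i=\sum_lk_{li}(y_l-y_i)$. From Eq. (1),

$$Q^\top=-A+B,\qquad(Bv)_i=\sum_jc_{ij}\theta_{ij}(v_i+v_j).$$

The operator $\mathbf L+Q^\top$ acts on functions of $(\mathbf s,i)$. It is irreducible, has nonnegative off-diagonal entries, and has the positive left null vector $\pi_p^{\otimes N}\otimes\mathbf 1$. By the Perron–Frobenius theorem, there is a unique positive $H=(H_i(\mathbf s))$, smooth in $p$, such that

$$(\mathbf L+Q^\top)H=0,\qquad\sum_iH_i(\mathbf s)=1.\tag{13}$$

The normalization can be imposed for all $\mathbf s$ because the first equation implies $\mathbf L\sum_iH_i=0$. The $H_i$ are the reproductive values of the agents.

In the stationary frozen process, let $T_{ij}$ be the time back to the common ancestor of the policies of $i$ and $j$. Let $\tau_{ij}(\mathbf s)$ be its mean given the present states. Backward in time, the states have generator $\mathbf L^*$, and distinct lineages jump independently with generator $Q$ until they meet. Hence $\tau$ is symmetric, has zero diagonal, and satisfies

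$$(\mathbf L^*\tau+Q\tau+\tau Q^\top)_{ij}=-1\qquad(i\ne j).\tag{14}$$

The Appendix proves Theorem 3(a) with

$$b(p)=-2\sum_{i,j}E\big[\tau_{ij}\,(\nabla L_p)^{(j)}H_i\big].\tag{15}$$

### C. Evaluation of the drift

*Proof of Theorem 3(b).* Fix $p$ and one component $L'$ of $\nabla L_p$. Let $\sigma_p>0$ be the best constant in the Poincaré inequality $\sigma_p\operatorname{Var}_{\pi_p}F\le-\langle\pi_p,FL_pF\rangle$. Let $K$ be the supremum of $\|L'\|_{L^2(\pi_p)}/\sigma_p$ over all $p$ and all components. It is finite by irreducibility and periodicity.

For vector or matrix functions of $\mathbf s$, let $\|\cdot\|^2$ be the mean sum of squared entries. We apply $A^{-1/2}$ only to vectors with zero sum. Put $a=\alpha\sqrt{2\gamma}$ and $\delta=a\sqrt{\tau_*}\le1/4$.

*Step 1: two inequalities.* Antisymmetry of $\theta$ and the Cauchy–Schwarz inequality give

$$|u\cdot Bv|=\Big|\tfrac12\sum_{i,j}c_{ij}\theta_{ij}(u_i-u_j)(v_i+v_j)\Big|\le a\,|A^{1/2}u|\,|v|.\tag{16}$$

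The map $U\mapsto AU+UA$, restricted to off-diagonal entries, is symmetric. Its inverse has nonnegative entries and row sums $\tau^0_{ij}\le\tau_*$. So every matrix $U$ with zero diagonal satisfies

$$\|U\|^2\le\tau_*\big(\|A^{1/2}U\|^2+\|UA^{1/2}\|^2\big).\tag{17}$$

Taking $U_{ij}=u_i-u_j$ gives $|u|^2\le\tau_*|A^{1/2}u|^2$ for $u$ with zero sum. Since $A\le2\gamma$, this also shows that $\alpha\le\delta$.

*Step 2: a bound independent of $N$.* Write

$$\mathcal B(U,F)=-2\sum_{i,j}E\big[U_{ij}\,L'^{(j)}F_i\big].$$

We claim that if $F$ has zero sum and $(A-\mathbf L)F=J$, then

$$|\mathcal B(U,F)|\le2K\,\|A^{1/2}U\|\,\|A^{-1/2}J\|.\tag{18}$$

To see this, let $\hat F=A^{-1/2}(F-EF)$, so that $(A-\mathbf L)\hat F=A^{-1/2}(J-EJ)$. Let $E_j$ denote the average over $s_j$ alone, and put $\Sigma^2=\sum_j\|\hat F-E_j\hat F\|^2$. The Efron–Stein inequality [19] states that $\|\hat F\|\le\Sigma$. The Poincaré inequality in each coordinate then gives

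$$\sigma_p\Sigma^2\le-E[\hat F\cdot\mathbf L\hat F]\le\|\hat F\|\,\|A^{-1/2}J\|\le\Sigma\,\|A^{-1/2}J\|.$$

Since $L'$ annihilates constants,

$$\mathcal B(U,F)=-2\sum_{i,j}E\big[(A^{1/2}U)_{ij}\,L'^{(j)}(\hat F-E_j\hat F)_i\big].$$

Equation (18) follows by Cauchy–Schwarz.

*Step 3: reproductive values.* Write $H=\mathbf 1/N+\tilde H$, so that $(A-\mathbf L)\tilde H=BH$. Pairing this equation with $\tilde H$ and using Eq. (16) gives $\|A^{1/2}\tilde H\|\le a\|H\|$. Hence $\|\tilde H\|\le\delta\|H\|$ and $\|H\|\le2/\sqrt N$. In particular,

$$\|A^{-1/2}(A-\mathbf L)\tilde H\|\le2a/\sqrt N.\tag{19}$$

With $\mathbf R=(R_1,\dots,R_N)$, define

$$H^1=\frac{2\alpha}N\int_0^\infty Ae^{-tA}e^{t\mathbf L}\mathbf R\,dt.$$

It solves $(A-\mathbf L)H^1=\frac{2\alpha}NA\mathbf R$. The right side is $B\mathbf 1/N$ with $\theta_{ij}$ replaced by $\alpha(R_i-R_j)$. The error of this replacement obeys Eq. (16) with $a\alpha^2/3$ in place of $a$. Therefore

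$$\|A^{-1/2}(A-\mathbf L)(\tilde H-H^1)\|\le\frac{a(2\delta+\alpha^2/3)}{\sqrt N}\le\frac{3a\delta}{\sqrt N}.\tag{20}$$

*Step 4: meeting times.* Pairing Eq. (10) with $\tau^0$ gives $2\|A^{1/2}\tau^0\|^2=\sum_{i,j}\tau_{ij}^0\le N^2\tau_*$. The difference $\tau^1=\tau-\tau^0$ has zero diagonal, and off the diagonal it solves

$$A\tau^1+\tau^1A-\mathbf L^*\tau^1=B^\top\tau+\tau B.$$

Pair this with $\tau^1$ and use Eqs. (16) and (17):

$$\|A^{1/2}\tau^1\|^2\le a\,\|A^{1/2}\tau\|\,\|\tau^1\|\le\sqrt2\,\delta\,\|A^{1/2}\tau\|\,\|A^{1/2}\tau^1\|.$$

Since $\delta\le1/4$, we obtain $\|A^{1/2}\tau^1\|\le3\delta\|A^{1/2}\tau^0\|$.

Now split the drift as

$$b=\mathcal B(\tau^0,H^1)+\mathcal B(\tau^0,\tilde H-H^1)+\mathcal B(\tau^1,\tilde H).$$

By Eqs. (18)–(20), the last two terms together are at most

$$2K\cdot N\sqrt{\tau_*/2}\cdot\frac{9a\delta}{\sqrt N}\le26K\alpha^2\gamma\tau_*\sqrt N.$$

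*Step 5: the main term.* Component $j$ of $e^{t\mathbf L}\mathbf R$ depends on $s_j$ alone, so

$$\mathcal B(\tau^0,H^1)=-\frac{4\alpha}N\int_0^\infty\operatorname{tr}(\tau^0Ae^{-tA})\,\langle\pi_p,L'e^{tL_p}R\rangle\,dt.$$

Multiplying Eq. (10) by $e^{-tA}$ and taking the trace gives

$$2\operatorname{tr}(\tau^0Ae^{-tA})=N-N^2\sum_iw_i(e^{-tA})_{ii}=-N(N-1)\,\omega(t).$$

The main term is therefore $2\alpha(N-1)g_\omega$. ∎

### D. Large networks

Consider a sequence of networks and selection strengths such that

$$\omega_N\to\omega\ \text{pointwise},\qquad N\alpha\to\infty,\qquad\alpha\gamma\tau_*/\sqrt N\to0.$$

The identity $\sum_iw_i=1$ gives $\gamma\tau_*\ge(N-1)/2$, so the hypothesis of Theorem 3(b) eventually holds. Measure time in units of $[2\alpha(N-1)D]^{-1}$, and let first $D\to0$ and then $N\to\infty$. The noise vanishes and the drift converges uniformly. By Gronwall's lemma, the common policy follows the deterministic flow

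$$\dot p=g_\omega(p).\tag{21}$$

As an example, take the periodic cubic lattice in dimension $d$, with nearest-neighbor rates $\gamma/2d$. The difference of two walks is a walk of double speed. Standard hitting-time bounds [20] thus give $\gamma\tau_*=O(N\ln N)$ for $d=2$ and $O(N)$ for $d\ge3$. The choice $\alpha=N^{-3/4}$ meets the conditions for every $d\ge2$, and

$$\omega(t)=\big[e^{-\gamma t/d}I_0(\gamma t/d)\big]^d\sim\Big(\frac d{2\pi\gamma t}\Big)^{d/2},$$

where $I_0$ is the modified Bessel function. A planar population discounts hyperbolically, as $1/(\pi\gamma t)$.

On a regular network of degree $z$ with rates $\gamma/z$, we have $A_{ii}=\gamma$ and $(A^2)_{ii}=\gamma^2(1+1/z)$. For large $N$, the discount rates mixed in $\omega$ have mean $\gamma$ and variance $\gamma^2/z$. The exponential discount of kinetic theory is recovered as $z\to\infty$.

## VI. Application: convergence and its failure

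A *two-action task* has $m$ decision states. In decision state $s$, row $s$ of the generator is $(1-x_s)L^0(s,\cdot)+x_sL^1(s,\cdot)$, with $x_s=\sin^2(p_s/2)$. The other rows are fixed, and the chain is irreducible for every $x\in[0,1]^m$. Every table can thus be represented. The flow (21) becomes

$$\dot x_s=x_s(1-x_s)\,\pi_x(s)\,\psi_s(x),\qquad\psi_s=\int_0^\infty\omega(t)\big[(L^1-L^0)e^{tL_x}R\big](s)\,dt.\tag{22}$$

Non-exponential discounting is known to cause conflicts between earlier and later decisions [21], and policy iteration can then fail [22]. For the flow (22), every non-exponential mixture is enough to prevent convergence on some task.

**Theorem 4.** *Let $\omega(t)=\int e^{-\zeta t}\varrho(d\zeta)$, where $\varrho$ is a probability measure on $(0,\infty)$.*

*(a) Suppose that $\varrho$ is concentrated at one point $\gamma$. For every two-action task and every trajectory starting in $(0,1)^m$, the value $V_{x(t)}$ increases to $V^*$. All limit points of the trajectory are rest points.*

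*(b) Otherwise, there is a task with eight states, three of them decision states, whose flow has nine rest points, all linearly unstable. For Lebesgue-almost every initial condition, the trajectory does not converge.*

*Proof.* (a) We follow the monotonicity argument used for softmax policy gradients [23]. Here $\psi_s=\gamma^{-1}[(L^1-L^0)V_x](s)$. By Eq. (2), $\dot V_x$ is $\Pi_x$ applied to the nonnegative vector with entries $\dot x_s\psi_s$. Thus $V_x$ increases to a limit, and each $\psi_s$ converges.

The logit of $x_s$ has derivative $\pi_x(s)\psi_s$, and $\pi_x(s)$ is bounded away from zero. So $x_s\to1$ if the limit of $\psi_s$ is positive, and $x_s\to0$ if it is negative. In all cases $\dot x_s\to0$. Passing to the limit in $L_xV_x=\gamma(V_x-R)$ gives Eq. (3), so the limit is $V^*$.

(b) Define

$$m_n=\int_0^\infty\omega(t)\,e^{-t}\frac{t^n}{n!}\,dt=\int\frac{\varrho(d\zeta)}{(1+\zeta)^{n+1}}.$$

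Let $u,v$ be independent copies of $1/(1+\zeta)$. The number $c=m_0m_3-m_1m_2$ is the mean of $\frac12uv(u+v)(u-v)^2$, so $c>0$.

The task has a rest state $o$, decision states $d_i$, gain states $e_i$ and a cost state $z$, with $i\in\mathbb Z/3$. For a small $\epsilon>0$, the transitions are:

- from $d_i$, to $e_i$ at rate $x_i$ and to $o$ at rate $1-x_i$;
- from $e_i$, to $z$ at rate $1-\epsilon$ and to $d_{i+1}$ at rate $\epsilon$;
- from $z$, to $o$ at rate 1;
- from $o$, to each other state at rate $\epsilon^2$.

The rewards are $R(e_i)=r=m_1+\epsilon c/(2m_0)$, $R(z)=-m_0/(1-\epsilon)$, and zero elsewhere. An increasing affine map brings them into $[0,1]$ and only rescales time.

The state $o$ is reached quickly from everywhere, uniformly in $x$ and in small $\epsilon$. The integrand in Eq. (22) and its derivatives with respect to the rates therefore decay exponentially, uniformly. In particular, the expansions below hold in $C^1([0,1]^3)$.

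Making $o$ absorbing changes $\psi_i$ by $O(\epsilon^2)$. All other states have exit rate 1, so the reward collected $n$ jumps after entering $e_i$ has weight $m_n$. Hence

$$\psi_i=m_0(r-m_1)+\epsilon x_{i+1}(m_2r-m_0m_3)+O(\epsilon^2)=\epsilon c\big(\tfrac12-x_{i+1}\big)+O(\epsilon^2).$$

Balance of probability fluxes gives $\pi_x(d_i)=\epsilon^2[1+O(\epsilon)]$. After rescaling time by $c\epsilon^3$, the flow is

$$\dot x_i=x_i(1-x_i)\big[\tfrac12-x_{i+1}+O(\epsilon)\big].$$

This is an odd ring of inhibitions, as in the repressilator [24]. At a rest point, $x_{i+1}\in\{0,1\}$ forces $x_i\in\{0,1\}$. A rest point is therefore a vertex of the cube or an interior point. By the contraction principle there is exactly one interior rest point, near $(\frac12,\frac12,\frac12)$.

At that point the eigenvalues are within $O(\epsilon)$ of $-\frac14$ and $\frac18(1\pm\mathrm i\sqrt3)$. At a vertex they are $(1-2x_i)(\frac12-x_{i+1})+O(\epsilon)$. One of these is positive, because $x_i=x_{i+1}$ for some $i$ on a ring of odd length.

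All nine rest points are thus hyperbolic and unstable. A convergent trajectory lies on one of their stable manifolds, and these have measure zero. ∎

By Sec. V D, case (b) occurs in the deterministic limit of the agent-based model on the cubic lattice in every dimension $d\ge2$. It requires neither physical interactions nor a restricted controller.

## VII. Discussion and conclusion

### A. Summary of the findings

At weak selection, overlapping physical and teaching time scales make a population discount the future. Under complete mixing the discount is exponential, and copying solves a Bellman equation that no agent represents. On a fixed network the discount is a return probability, so the Laplacian spectrum acts as a distribution of discount rates. Any spread in these rates allows the failure of convergence suggested in Ref. [5].

### B. Limitations

- The formula (15) for the drift holds at every $\alpha$, but its reading as a discounted gradient is proved only at weak selection. Strong selection remains open.
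- Theorem 3 takes $D\to0$ before $N\to\infty$, on a fixed network. Moving neighbors are represented only by the kinetic equation. The error bound does not give a deterministic limit on a one-dimensional ring.
- Memory exchange is covered only in Theorem 1, and only for a linear reward.
- The exponents in Theorem 2 are not optimized, and $\kappa$ can be exponentially small in tasks that are hard to explore.

### C. Connection to swarm robotics

The learning rate $2\alpha\gamma$ can be raised by teaching more often or by comparing rewards more sharply. These are not equivalent. Raising $\gamma$ shortens the horizon of the population and can change the policy it learns, at a cost bounded by Eq. (7).

A direct test is offered by the Brownian agents of Ref. [5] without memory exchange. Their memory is unbounded, so the following use of Eq. (12) is a formal prediction, not a case of our theorems. With mobility $p$, the generator is $L_p=\lambda(pF_x-M)\partial_M+\lambda^2k_BTp\,\partial_M^2$ and the reward is $-(M-V_\odot)^2$. Then $g_\omega$ vanishes at

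$$p=\frac{V_\odot}{F_x}-\frac{\lambda k_BT}{F_x^2}\,\frac{\hat\omega(2\lambda)}{\hat\omega(\lambda)},$$

where $\hat\omega$ is the Laplace transform of $\omega$. Under complete mixing the ratio is $(\gamma+\lambda)/(\gamma+2\lambda)$. Slow teaching reproduces the shift found in Ref. [5], and fast teaching should double it.

## Appendix: The small-mutation limit

We prove Theorem 3(a). Constants may depend on the task, the network, $\alpha$ and the test function. They depend on the block length $\ell$ introduced below only where indicated.

*Spread of policies.* Lift the policies to $\mathbb R^m$. Construct teaching from Poisson clocks of rate $2c_{ij}$ on the edges, with independent uniform marks deciding the direction. Since $|\theta_{ij}|\le\tanh\alpha<1$, some marks force a direction whatever the states.

Each unit time interval therefore contains a *sweep*, independently and with a fixed positive probability. A sweep is a forced sequence of events after which all policies descend from agent 1.

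Let $\Theta(t)=D^{-1/2}\max_{i,j}|P_i(t)-P_j(t)|$. It is bounded by a constant times the sum of the absolute increments of the driving Brownian motions between clock rings, counted from the start of the last complete sweep (or from time 0). The clocks and marks are independent of these motions. So all moments of $\Theta(t)$ are bounded, uniformly in $t$ and $D$.

*Drift on one block.* Fix a smooth periodic function $F$ and a length $\ell\ge1$. Put $t_n=n\ell$, $q_n=P_1(t_n)$, $\Theta_n=\Theta(t_n)$ and

$$\Phi(t;q)=\sum_iH_i(\mathbf s(t);q)\,F(P_i(t)).$$

By Eq. (13), the drift of $\Phi(\cdot\,;q)$ is exactly

$$\sum_{i,j}\big[F(P_i)-F(q)\big](L_{P_j}-L_q)^{(j)}H_i+D\sum_iH_i\,\Delta F(P_i).$$

On $[t_n,t_{n+1}]$, take $q=q_n$ and $y_i=(P_i-q_n)/\sqrt D$. By Taylor's formula, the drift is

$$D\Big\{\Delta F(q_n)+\sum_{i,j}\big(y_i\cdot\nabla F(q_n)\big)\big(y_j\cdot\nabla L_{q_n}\big)^{(j)}H_i\Big\}+O\big(D^{3/2}(1+|y|)^3\big).\tag{A1}$$

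Couple the block with the process frozen at $q_n$, using the same initial configuration and the same randomness. In both processes $|y_i|\le\Theta_n+\Xi_n$, where $\Xi_n$ is independent of the past and has moments bounded in terms of $\ell$. The processes agree until a physical jump differs. This happens with conditional probability $O_\ell(\sqrt D(1+\Theta_n))$. By Cauchy–Schwarz, we may evaluate the conditional mean of the leading term of Eq. (A1) in the frozen process, at a cost $O_\ell(D^{5/4}(1+\Theta_n)^3)$.

In the frozen process, the Brownian motions are independent of the states and the genealogy. Conditionally on these, at time $u$ into the block, the mean of $y_i\otimes y_j-y_j\otimes y_j$ is

$$-2\min(T_{ij},u)\,I+O(\Theta_n^2)\,\mathbb 1\{T_{ij}>u\}.$$

Subtracting $y_j\otimes y_j$ does not affect Eq. (A1), because $\sum_iH_i=1$.

Except with probability $O(e^{-cu})$, the states couple to a stationary copy by time $u/2$ and a sweep occurs in $[u/2,u]$. The double sum in Eq. (A1) therefore has conditional mean

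$$b(q_n)\cdot\nabla F(q_n)+O\big((1+\Theta_n^2)e^{-c'u}\big),$$

with $b$ as in Eq. (15). Write $\mathcal L=\Delta+b\cdot\nabla$. Integrating over the block, the conditional mean of $\Phi(t_{n+1};q_n)-\Phi(t_n;q_n)$ is

$$D\ell\,\mathcal LF(q_n)+O\big(D(1+\Theta_n^2)\big)+O_\ell\big(D^{5/4}(1+\Theta_n)^3\big).$$

*Joining the blocks.* Since $\sum_iH_i=1$ for every $q$,

$$|\Phi(t_{n+1};q_{n+1})-\Phi(t_{n+1};q_n)|\le C\,|q_{n+1}-q_n|\,\sqrt D\,\Theta_{n+1}.$$

The same coupling shows that $|q_{n+1}-q_n|^2$ has mean at most $D[C\ell+O_\ell(D^{1/4})]$. So the left side has mean at most $D[C\sqrt\ell+o(1)]$ as $D\to0$.

Now sum over the blocks with $n\le t/(D\ell)$. Fourth moments show that $\sqrt D\max_n(\Theta_n+\Xi_n)\to0$ in mean. Thus all policies stay within $o(1)$ of $q_n$ throughout block $n$, uniformly in $n$. It follows that

$$F(q_n)-D\ell\sum_{k<n}\mathcal LF(q_k)$$

differs from a martingale by a quantity whose maximum has mean at most $Ct/\sqrt\ell+o(1)$.

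Let $D\to0$, with $\ell\to\infty$ slowly enough. Apply the last statement to $F$ and to $F^2$. Between two stopping times at rescaled distance at most $h$, the mean squared increment of $F(q_n)$ is then $O(h)+o(1)$. Aldous's criterion [25] gives tightness. Every limit is continuous and solves the martingale problem for $\mathcal L$. That problem has a unique solution, because $b$ is smooth and periodic [26]. ∎
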